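# Minimax-Optimal Learning of Known-Sensor Hidden Markov Models in a Single Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can the transition matrix of a *hidden Markov model* (HMM) be learned through a given sensor, and does one pass over the data suffice to reach that accuracy? Mattila et al. (2020) proved that a convex estimator based on non-consecutive pairs is strongly consistent for positive, full-rank models. We construct a single-pass convex estimator that is strongly consistent whenever the chain is irreducible, its transition matrix is invertible, and the states have distinct output distributions. Binary outputs can therefore serve any number of states. If each state is left with probability at most $\gamma$ per step, the expected error after $N$ observations is at most of order $\min\{\gamma,\kappa^2\sqrt{\gamma/N}\}$, where $\kappa$ is an explicit interpolation constant of the sensor at time scale $1/\gamma$. This bound needs neither mixing nor stationarity. We prove a matching lower bound for every sensor with entries bounded away from zero. For fixed dimensions, this determines the minimax risk sensor by sensor, at all time scales and sample sizes, with no logarithmic gap.

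## 1. Introduction

An HMM consists of a Markov chain $x_k\in\{1,\dots,X\}$ and conditionally independent observations $y_k\in\{1,\dots,Y\}$, with
$$[P]_{ij}=\Pr[x_{k+1}=j\mid x_k=i],\qquad [B]_{iy}=\Pr[y_k=y\mid x_k=i].$$
When the sensor has been calibrated, $B$ is known and only $P$ must be learned.

Likelihood maximization revisits the data many times and may stop at a local optimum. Mattila et al. (2020) avoid both problems by matching the lagged pair probabilities $\Pr[y_k,y_{k+\tau}]$ through convex programs. Their Theorem 1 establishes strong consistency for stationary HMMs in which $P$ and $B$ are positive and have full row rank.

Two issues remain. The rank condition excludes every sensor with fewer symbols than states. Consistency also says nothing about accuracy, and the known error bounds deteriorate as the chain slows down, although a persistent state is observed many times.

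We address both issues with non-consecutive correlations of all orders, accumulated by recursive filters. The main idea is that *a linear relation between the filter outputs reveals what would be observed if the chain were frozen*. Polynomial interpolation between the rows of $B$ then isolates the individual states. The cost of this interpolation determines the statistical difficulty of the problem.

### 1.1. Main Results and Outline

- We give a single-pass convex estimator with a finite-sample error bound. It is strongly consistent without positivity, stationarity, aperiodicity or a rank condition on $B$ (Theorem 1).
- We show that, for each positive sensor, no estimator improves on this bound by more than a constant factor (Theorem 2).
- We show that the time scale can be chosen from the data at an iterated-logarithmic cost (Proposition 2).

Throughout, $X$ and $Y$ are fixed, and we do not quantify how the constants depend on them.

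Section 2 formulates the problem, Section 3 introduces the moments, and Section 4 presents the estimator and its guarantees. Related work and examples follow in Sections 5 and 6. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb 1$ for the vector of ones, $e_i$ for a unit vector, $\mathrm I\{\cdot\}$ for an indicator, and $\iota=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For a polynomial $q=\sum_\alpha q_\alpha u^\alpha$, we set $|q|=\sum_\alpha|q_\alpha|$.

### 2.2. Hidden Markov Models

Let $X,Y\ge2$, and let the law of $x_1$ be arbitrary. For $\gamma\in(0,1]$ and $K\ge2$, define
$$\mathcal S(\gamma)=\{P\text{ row-stochastic}:[P]_{ii}\ge1-\gamma\text{ for all }i\},$$
$$\mathcal P(\gamma,K)=\{P\in\mathcal S(\gamma):\|P^{-1}\|_\infty\le K\}.$$
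Thus $1/\gamma$ is a lower bound on the mean dwell times. Every invertible transition matrix belongs to some $\mathcal P(1,K)$. For $\gamma\le1/4$, the Neumann series gives $\mathcal P(\gamma,K)=\mathcal S(\gamma)$.

### 2.3. Problem Formulation

**Problem 1.** Estimate $P$ from $y_1,\dots,y_N$ under the loss
$$\mathcal L(\hat P,P)=\sum_i\nu_i\sum_j\big|[\hat P-P]_{ij}\big|,\qquad \nu_i=\frac1N\sum_{k=1}^N\mathrm I\{x_k=i\}.$$

The weights discount rows that the chain has rarely used. For an irreducible chain, they converge almost surely to the positive stationary probabilities.

**Assumption 1.** The matrix $B$ is known, and its rows $b_1,\dots,b_X$ are distinct.

**Assumption 2.** The matrix $P$ belongs to $\mathcal P(\gamma,K)$.

Invertibility cannot simply be omitted. If $B$ has rank below $X$, different matrices of the form $\mathbb 1\pi^T$ produce the same stationary output law.

The sensor enters our bounds through one number. Put $u_{ij}=(b_j-b_i)/\sqrt\gamma\in\mathbb R^Y$ and define
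$$\kappa=\kappa(B,\gamma)=\max_i\ \min\big\{|q|:\ \deg q\le X-1,\ \ q(u_{ij})=\mathrm I\{j=i\}\text{ for all }j\big\},\tag{1}$$
where $q$ ranges over real polynomials in $Y$ variables.

Each minimum is a linear program. It is feasible, since one can multiply factors $1-[u]_y/[u_{ij}]_y$, one for each $j\ne i$, with $y$ chosen so that the denominator is nonzero. We fix a minimizer $q_i$ with at most $X$ monomials, namely a basic solution. Since $u_{ii}=0$, we have $\kappa\ge1$.

## 3. Filtered Moments in HMMs

### 3.1. The Limitation of Pairs

For $\lambda=\gamma/4$, $\theta\in[0,1/4]$ and a vector $\phi$ with $\mathbb 1^T\phi=0$ and $\|\phi\|_\infty=1$, let
$$P_\theta=(1-\lambda)I+\frac\lambda X\big(\mathbb 1\mathbb 1^T+\theta\phi\phi^T\big).\tag{2}$$
These matrices are positive and symmetric, and they lie in $\mathcal P(\gamma,2)$.

**Proposition 1.** *If $B$ has rank below $X$, the stationary pair probabilities at all lags do not determine $P$ within $\mathcal P(\gamma,2)$.*

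*Proof.* Choose $\phi$ with $\phi^TB=0$, which implies $\phi^T\mathbb 1=0$. Since $\phi\phi^T$ commutes with $P_0$, the lag-$\tau$ pair matrix $B^TP_\theta^\tau B/X$ does not depend on $\theta$. ∎

### 3.2. Recursive Filters

We use linear filters that map an input $(v_k)_{k\ge1}$ to an output $(o_k)_{k\ge1}$, with $v_0=o_0=0$. Each filter has an associated $X\times X$ matrix.

The *delay* is $o_k=v_{k-1}$, and its matrix is $P$. For a function $f$ on the output alphabet, viewed also as a vector, the *smoother* and its matrix are
$$o_k=\frac{f(y_k)\,o_{k-1}+\gamma v_k}{1+\gamma},\qquad R_f=\gamma\big((1+\gamma)I-P\operatorname{diag}(Bf)\big)^{-1}.$$
We use $f\equiv1$, with matrix $R_0$, and the $XY$ functions
$$f_{iy}(y')=1+\iota\sqrt\gamma\,\big(\mathrm I\{y'=y\}-[B]_{iy}\big),$$
with matrices $R_{iy}$.

We call these $XY+2$ filters *letters*, and denote a letter and its matrix by the same symbol. For a word $w=a_1\cdots a_L$, pass the constant input $1$ through $a_1$, then through $a_2$, and so on. Let $\hat m(w)$ be the average of the final output over $k=1,\dots,N$. The empty word has $\hat m=1$, and $\hat m$ extends linearly to polynomials in the non-commuting letters. Computing $\hat m$ requires no knowledge of $P$.

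Expanding the recursions shows that $\hat m(w)$ is a weighted sum of counts of non-consecutive tuples. It estimates the corresponding matrix product.

**Lemma 1.** *For every transition matrix, every word $w$ of length $L$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat m(w)-\nu^Tw\mathbb 1|\le C_L\sqrt{\frac{\log(2/\delta)}{N\gamma}},$$
*where $C_L$ depends only on $L$.*

### 3.3. Freezing the Chain

Let $U_{iy}$ be the diagonal matrix with $j$th entry $[u_{ij}]_y$. By definition,
$$R_0^{-1}=I+(I-P)/\gamma,\qquad R_{iy}^{-1}=R_0^{-1}-\iota PU_{iy}.\tag{3}$$
For a frozen chain, meaning $P=I$, the matrix $R_{iy}$ would equal the diagonal matrix
$$F_{iy}=(I-\iota U_{iy})^{-1}.$$

To recover it for a moving chain, consider the polynomials
$$A_{iy}=R_{iy}PR_0,\qquad J_{iy}=A_{iy}+R_0-R_{iy}.$$
By (3), $R_0-R_{iy}=-\iota R_{iy}PU_{iy}R_0$. Hence $J_{iy}=R_{iy}PF_{iy}^{-1}R_0$, and
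$$G_{iy}:=J_{iy}^{-1}A_{iy}=R_0^{-1}F_{iy}R_0.\tag{4}$$

Next, convert $q_i=\sum_\alpha q_{i\alpha}u^\alpha$ into
$$p_i(z)=\sum_\alpha q_{i\alpha}\prod_{y=1}^Y\big(\iota(1-z_y)\big)^{\alpha_y}z_y^{X-1-\alpha_y}.$$
This polynomial has degree at most $D=Y(X-1)$, and $|p_i|\le2^{X-1}\kappa$. Since $\iota(I-F_{iy})=U_{iy}F_{iy}$,
$$p_i(F_{i1},\dots,F_{iY})=q_i(U_{i1},\dots,U_{iY})\prod_yF_{iy}^{X-1}=e_ie_i^T.\tag{5}$$
Together with (4) and $R_0\mathbb 1=\mathbb 1$, this gives
$$p_i(G_{i1},\dots,G_{iY})\mathbb 1=R_0^{-1}e_i.\tag{6}$$
The right-hand side is affine in $P$. Our estimator is an empirical version of (4) and (6).

## 4. A Method of Moments Based on Filtered Correlations

### 4.1. Choice of Test Polynomials

Let $\ell=X^2-1$ and $n=(XY+2)X^2+2X$. Define $\omega_0=1$ and
$$\omega_r=\prod_{s=1}^{\ell}\Big(g_{rs}+\sum_{\text{letters }a}g_{rsa}\,a\Big),\qquad r=1,\dots,n,$$
with coefficients drawn independently and uniformly from $[-1,1]$. We call this family the *design*.

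**Lemma 2.** *For almost every design there is a constant $C$ such that*
$$\max_{w\text{ of length}\le\ell}|c^Twv|\le C\max_r|c^T\omega_rv|$$
*for all $c,v\in\mathbb C^X$ and every assignment of complex $X\times X$ matrices to the letters.*

We fix one such design for each pair $(X,Y)$. It serves all $P$, $B$, $\gamma$ and $N$.

### 4.2. Estimating the Transition Matrix

Put $\eta=(N\gamma)^{-1/2}$.

**Step 1. Estimating Moments.** In one pass, compute
$$\hat H(p)=\big[\hat m(\omega_r\,p\,\omega_s)\big]_{r,s=0}^n$$
for $p=1$, $p=R_0$, and all $p=A_{iy}$ and $p=J_{iy}$.

**Step 2. Matching Moments.** For each $i$ and $y$, solve the ridge regression
$$\hat\Phi_{iy}=\arg\min_{\Phi\in\mathbb C^{(n+1)\times(n+1)}}\ \|\hat H(J_{iy})\Phi-\hat H(A_{iy})\|^2+\eta^2\|\Phi\|^2.\tag{7}$$
Let $\hat S$ be the $(n+1)\times X$ matrix with $i$th column $p_i(\hat\Phi_{i1},\dots,\hat\Phi_{iY})e_0$. The factors in each monomial are ordered by increasing $y$.

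**Step 3. Reconstructing $P$.** Let $\hat P$ minimize, over $P'\in\mathcal S(\gamma)$, the residual
$$\rho(P')=\big\|\hat H(R_0)\hat S\,\big(I+(I-P')/\gamma\big)-\hat H(1)\hat S\big\|.\tag{8}$$
This is a least-squares problem on a polytope. None of the steps uses $K$.

### 4.3. Analysis of the Algorithm

#### 4.3.1. Computational Cost

Each factor of $\omega_r$ is a parallel bank of $XY+2$ filters, so the products need not be expanded. Step 1 takes $O(X^{10}Y^4)$ operations per observation and as many registers, regardless of $\gamma$ and $N$. The convex programs (7) and (8) have size polynomial in $X$ and $Y$. The linear programs (1) involve $\binom{X+Y-1}{Y}$ coefficients and are solved before any data arrive.

#### 4.3.2. Consistency and Optimality

Define
$$r_N=\min\Big\{\gamma,\ \kappa(B,\gamma)^2\sqrt{\gamma/N}\Big\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $X$, $Y$, $K$ and the fixed design, such that for every initial distribution and every $N\ge1$,*
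$$\mathbb E\,\mathcal L(\hat P,P)\le C\,r_N.$$
*For every $\delta\in(0,1)$, we also have $\mathcal L(\hat P,P)\le Cr_N(\log(2/\delta))^{(D+1)/2}$ with probability at least $1-\delta$. If $P$ is irreducible, then $\hat P\to P$ almost surely as $N\to\infty$.*

With $\gamma=1$, this gives strong consistency for every irreducible invertible $P$ and every sensor with distinct rows. These models include all those in Theorem 1 of Mattila et al. (2020).

The proof, in Appendix B, does not invert the moment matrices, which can be arbitrarily ill-conditioned. It tracks errors in a seminorm in which the filters act boundedly. One factor $\kappa$ arises from forming $\hat S$, and a second from converting the seminorm into the loss. Both factors are necessary.

**Theorem 2.** *Let Assumption 1 hold, and let all entries of $B$ be at least $\beta>0$. For every $\gamma\in(0,1]$ and $N\ge1$, there are two positive matrices in $\mathcal P(\gamma,2)$ such that every estimator $\tilde P$ satisfies*
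$$\mathbb E\,\mathcal L(\tilde P,P)\ge c\,r_N$$
*for at least one of them, with the chain started in stationarity. The constant $c>0$ depends only on $X$, $Y$ and $\beta$.*

The minimax risk over $\mathcal P(\gamma,K)$ is therefore of order $r_N$ for each such sensor. The constants remain uniform as rows of $B$ merge or become linearly dependent, and as $\gamma\to0$. The proof, in Appendix C, uses the family (2), with $\phi$ obtained by linear programming duality from the interpolation problem.

#### 4.3.3. Choice of Time Scale

The memory $1/\gamma$ plays the role of the number of lags. To select it from the data, run Steps 1 and 2 in parallel at $\gamma_l=2^{-l}$ for $0\le l\le\log_2N$. Let $\rho_l$ be the resulting residuals, and define the convex sets
$$\mathcal C_l=\Big\{P'\in\mathcal S(\gamma_l):\ \rho_l(P')\le\frac{C_1\kappa(B,\gamma_l)}{\sqrt{N\gamma_l}}\Big(\log\frac{2(l+2)^2}{\delta}\Big)^{(D+1)/2}\Big\}.$$
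Let $\check P$ be any point of the last nonempty intersection $\mathcal C_0\cap\dots\cap\mathcal C_l$. If $\mathcal C_0$ is empty, put $\check P=I$.

**Proposition 2.** *Let $C_1$ be sufficiently large in terms of $X$, $Y$, $K$ and the design. If Assumptions 1 and 2 hold for an unknown $\gamma\ge1/N$, then with probability at least $1-\delta$,*
$$\mathcal L(\check P,P)\le C\,r_N\Big(\log\frac{\log(4/\gamma)}\delta\Big)^{(D+1)/2},$$
*where $C$ depends on the same quantities and on $C_1$.*

## 5. Related Work

For known full-rank sensors, Kontorovich et al. (2013) analyze an estimator based on consecutive pairs. Apart from factors involving the dimension and the stationary probabilities, their error bound is $t_{\rm mix}\sigma^{-5}N^{-1/2}$. Here $\sigma$ is the smallest singular value of $B$, and the mixing parameter $t_{\rm mix}$ is at least of order $1/\gamma$ on $\mathcal S(\gamma)$. By Proposition 3 below, Theorem 1 gives $(\gamma^{1/2}+\gamma^{3/2}\sigma^{-2})N^{-1/2}$. Their result, unlike ours, is explicit in $X$ and allows singular $P$.

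A recent finite-sample bound (arXiv:2612.32583, Theorem 10) requires linearly independent emissions and uniformly positive transitions. Mattila et al. (2017) attain asymptotic efficiency for a fixed model by adding a Newton step, which takes a second pass. We do not claim the efficient constant; our bounds instead hold uniformly in the sensor, the time scale and $N$.

Alexandrovich et al. (2016) showed that distinct emissions and an invertible ergodic transition matrix suffice for identifiability, even with unknown emissions, and studied maximum likelihood estimation. Identifiability under our consistency conditions is thus due to them. Our contribution is the sharp rate and its attainment by a single-pass convex method.

With unknown emissions, Abraham et al. (2023) obtain minimax bounds for two states with a spectral gap bounded below. Pham et al. (2026) obtain sharp separation exponents, governed by cluster sizes, for Gaussian HMMs observed through independent trajectories of fixed length. Kaddouri and Ndaoud (2026) study state recovery in slowly switching two-state models. To our knowledge, no earlier work determines the minimax risk for $P$ for each sensor and time scale with an arbitrary number of states.

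Several of our tools are borrowed. Learning operators from moment matrices follows Jaeger (2000) and Hsu et al. (2012). Replacing delays by filters matched to a time constant is standard in system identification (Wahlberg, 1991). Lemma 2 is an instance of the hitting-set argument of Heintz and Schnorr (1980), in the robust form studied by Forbes and Shpilka (2018). Interpolation and moment matching are central to the mixture bounds of Wu and Yang (2020). Occupation-weighted losses were used for observed chains by Sart (2014).

## 6. Examples

Let $\Delta=\min_{i\ne j}\|b_i-b_j\|_\infty$.

**Proposition 3.** *Under Assumption 1:*

1. $\max\{1,\sqrt\gamma/\Delta\}\le\kappa\le(1+\sqrt\gamma/\Delta)^{X-1}$.
2. *If $B$ has full row rank and smallest singular value $\sigma$, then $\kappa\le1+\sqrt{Y\gamma}/\sigma$.*
3. *If $Y=2$, then $2^{1-X}\Pi\le\kappa\le\Pi$, where $\Pi=\max_i\prod_{j\ne i}\big(1+\sqrt\gamma/|[B]_{i1}-[B]_{j1}|\big)$.*

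*Proof.* The product of linear factors described after (1), using a largest coordinate of each $u_{ij}$, gives the upper bounds in parts 1 and 3. If $j\ne i$ and $\|u_{ij}\|_\infty\le1$, then $1=|q_i(0)-q_i(u_{ij})|\le|q_i|\,\|u_{ij}\|_\infty$. This completes part 1.

For part 2, take $q(u)=1+\sqrt\gamma\,g^Tu$, where $g$ is the least-norm solution of $Bg=e_i$.

If $Y=2$, the points $u_{ij}$ lie on the line $(t,-t)$. Restricting $q_i$ to this line does not increase $|q_i|$, and by uniqueness of interpolation the restriction is $\prod_{j\ne i}(1-t/[u_{ij}]_1)$. Its absolute coefficient sum is at least its geometric mean modulus on the unit circle. By Jensen's formula, that mean is $\prod_{j\ne i}\max\{1,1/|[u_{ij}]_1|\}$. ∎

For sensors with entries at least $\beta$, and $N\ge\kappa^4/\gamma$, we obtain the following rates.

| Sensor | Order of the minimax risk |
|---|---|
| Any rank, $\Delta^2\gtrsim\gamma$ | $\sqrt{\gamma/N}$ |
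| Full row rank, $\sigma\gtrsim\Delta$ | $(1+\gamma/\Delta^2)\sqrt{\gamma/N}$ |
| Binary, equally spaced rows | $(1+\gamma/\Delta^2)^{X-1}\sqrt{\gamma/N}$ |

The first is the rate for a directly observed chain. By part 1, it is attainable exactly when $\Delta^2\gtrsim\gamma$. Below this threshold, sensors with the same separation can have very different risks.

## 7. Conclusion

For fixed dimensions, the interpolation constant $\kappa(B,\gamma)$ determines how accurately a transition matrix can be learned through a known positive sensor. One pass and convex optimization attain this accuracy, including for sensors under which lagged pairs do not identify the model. The filter bank is large, and we have not evaluated it numerically. Smaller designs, explicit dependence on $X$ and $Y$, and sharp rates for sensors with vanishing entries remain open.

## Appendix A. Proofs of the Lemmas

### A.1. Proof of Lemma 1

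Continue the HMM beyond time $N$, and let $\mathcal F_k$ be generated by the states and observations up to time $k$. The response at time $t\ge s$ to a unit input at time $s$ is $h(s,t)=\mathrm I\{t=s+1\}$ for the delay. For a smoother, it is
$$h(s,t)=\gamma(1+\gamma)^{-(t-s)-1}\prod_{k=s+1}^tf(y_k).$$

Put $z=(1+\gamma)^{1/4}$. Since $|f|\le z^2$, a smoother satisfies
$$\sum_{t\ge s}z^{t-s}|h(s,t)|\le\frac{1-z^{-4}}{1-z^{-1}}\le4.$$
The bound $4$ also holds for the delay. The Markov property and a geometric series give, for each letter $a$ and vector $v$,
$$\mathbb E\Big[\sum_{t\ge s}h(s,t)[v]_{x_t}\,\Big|\,\mathcal F_s\Big]=[av]_{x_s}.$$
In particular, $\|a\|_\infty\le4$.

Let $h_w$ be the response of the cascade, and put $T_k=\sum_{t\ge k}h_w(k,t)$. Iterating the last two displays gives
$$\mathbb E[T_k\mid\mathcal F_k]=[w\mathbb 1]_{x_k},\qquad\sum_{t\ge k}z^{t-k}|h_w(k,t)|\le4^L.$$
Both quantities in the lemma are therefore bounded by $4^L$, so we may assume $N\gamma\ge1$. Since $(1-z^{-1})^{-1}\le8/\gamma$, for every $s$ we have
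$$\sum_{k\le s}\sum_{t>s}|h_w(k,t)|\le8\cdot4^L/\gamma.\tag{9}$$

Set $Z=\sum_{k\le N}(T_k-\mathbb E[T_k\mid\mathcal F_k])$ and $Z_s=\mathbb E[Z\mid\mathcal F_s]$, so that $Z_0=0$. The response $h_w(k,t)$ is $\mathcal F_t$-measurable. Hence, by (9), both $N(\hat m(w)-\nu^Tw\mathbb 1)$ and $Z_N$ are within $C_L/\gamma$ of $Z$.

Consider $s<s'\le N$ with $s'-s\le\lceil1/\gamma\rceil$. In the increment $Z_{s'}-Z_s$, the terms with $k\le s$ contribute at most $16\cdot4^L/\gamma$, by (9). Those with $s<k\le s'$ contribute at most $4\cdot4^L/\gamma$, and the others vanish. Thus $Z_N$ is a sum of at most $2N\gamma$ martingale differences, each bounded by $20\cdot4^L/\gamma$.

Azuma's inequality, applied to the real and imaginary parts, gives $|Z_N|\le C_L\sqrt{(N/\gamma)\log(2/\delta)}$ with probability at least $1-\delta$. Divide by $N$ and use $1/(N\gamma)\le1/\sqrt{N\gamma}$. ∎

### A.2. Proof of Lemma 2

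The vector $(c^Twv)_w$, indexed by words of length at most $\ell$, is a polynomial function of $n$ complex parameters. The Zariski closure $\mathcal V$ of its range is therefore a cone of dimension at most $n$.

Each $\omega_r$ defines a linear form on the ambient space. At a fixed nonzero point, its value is a nonzero polynomial in the design coefficients, because every word of length at most $\ell$ equals $\omega_r$ for some choice of coefficients. This value is thus nonzero almost surely.

Given $\omega_1,\dots,\omega_{r-1}$, it follows that almost surely $\omega_r$ does not vanish identically on any of the finitely many positive-dimensional irreducible components of $\mathcal V\cap\{\omega_1=\dots=\omega_{r-1}=0\}$. Each form therefore lowers the dimension until it reaches zero. A zero-dimensional cone is $\{0\}$, so $\max_r|\omega_r|$ is positive on the compact unit sphere of $\mathcal V$. Homogeneity completes the proof. ∎

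## Appendix B. Proofs of Theorem 1 and Proposition 2

Constants in this appendix depend only on $X$, $Y$, $K$ and the design.

**Bounded operators.** Call a matrix *tame* if it is a polynomial in the letters whose degree and absolute coefficient sum are bounded by constants. The coefficients themselves may depend on the model. Products of boundedly many tame matrices are tame. If $M$ is tame and $\|M^{-1}\|_\infty\le C$, then $|\det M|\ge C^{-X}$, so $M^{-1}$ is tame by the Cayley–Hamilton theorem.

We have $\|R_0^{-1}\|_\infty\le3$ and $\|F_{iy}\|_\infty\le1$. Moreover, (3) gives
$$J_{iy}^{-1}=R_0^{-1}F_{iy}P^{-1}R_{iy}^{-1}=R_0^{-1}\big(F_{iy}P^{-1}R_0^{-1}+I-F_{iy}\big).$$
Hence $\|J_{iy}^{-1}\|_\infty\le9K+6$, however large $U_{iy}$ is. Thus $R_0^{-1}$ and $J_{iy}^{-1}$ are tame, and by (4) so are $G_{iy}$ and $F_{iy}$.

Let $W$ have rows $\nu^T\omega_r$, and let $V$ have columns $\omega_r\mathbb 1$, for $r=0,\dots,n$. We claim that every tame $M$ satisfies
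$$\|WMv\|\le C\|Wv\|\ \text{ for all }v,\qquad MV=V\Phi\ \text{ for some }\Phi\text{ with }\|\Phi\|\le C.\tag{10}$$

To see this, note that
$$\sum_{w\text{ of length }L}|c^Twv|^2=(c\otimes\bar c)^T\Big(\sum_aa\otimes\bar a\Big)^L(v\otimes\bar v).$$
By Cayley–Hamilton, this sequence in $L$ obeys a recurrence of order $X^2=\ell+1$ with bounded coefficients. Lemma 2 therefore extends to words of any bounded length. It gives $|c^TM'v|\le C\max_r|c^T\omega_rv|$ for every tame $M'$.

Taking $c=\nu$ and $M'=\omega_sM$ proves the first part of (10). Taking $v=\mathbb 1$ and $M'=M\omega_s$ gives $\|c^TMV\|\le C\|c^TV\|$. The map $c^TV\mapsto c^TMV$ is thus well defined and bounded on the row space of $V$. Extending it by zero on the orthogonal complement yields $\Phi$.

**Step 1.** Let $\xi$ be the smallest number at least $1$ such that $\|\hat H(p)-WpV\|\le\xi\eta$ for all $p$ used by the algorithm. Lemma 1 and a union bound give
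$$\Pr\big[\xi>C\sqrt{\log(2/\delta)}\big]\le\delta.\tag{11}$$
The bounds in the next two steps hold on every sample path.

**Step 2.** Fix $i$ and $y$, and suppress them. By (10), $GV=V\Phi$ for a bounded $\Phi$, and then $WJV\Phi=WAV$. The objective in (7) at this $\Phi$ is at most $C\xi^2\eta^2$. Therefore
$$\|\hat\Phi\|\le C\xi,\qquad\|\hat H(J)\hat\Phi-\hat H(A)\|\le C\xi\eta.$$
Replacing $\hat H(J)$ and $\hat H(A)$ by $WJV$ and $WAV$ gives $\|WJ(V\hat\Phi-GV)\|\le C\xi^2\eta$. Applying (10) to $J^{-1}$, we obtain
$$\|W(V\hat\Phi-GV)\|\le C\xi^2\eta.\tag{12}$$

For any $d\le D$ such pairs $(\hat\Phi_l,G_l)$,
$$V\hat\Phi_1\cdots\hat\Phi_d-G_1\cdots G_dV=\sum_{l=1}^dG_1\cdots G_{l-1}(V\hat\Phi_l-G_lV)\hat\Phi_{l+1}\cdots\hat\Phi_d.$$
By (10) and (12), $W$ times this matrix has norm at most $C\xi^{D+1}\eta$. Sum over the monomials of $p_i$, and use $Ve_0=\mathbb 1$ and (6). With $\varepsilon=\kappa\xi^{D+1}\eta$, the result is
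$$\|W(V\hat S-R_0^{-1})\|\le C\varepsilon,\qquad\|\hat S\|\le C\kappa\xi^D.$$
The definition of $\xi$, together with (10) for $R_0$, now gives
$$\|\hat H(1)\hat S-WR_0^{-1}\|\le C\varepsilon,\qquad\|\hat H(R_0)\hat S-W\|\le C\varepsilon.$$

**Step 3.** Every $P'\in\mathcal S(\gamma)$ satisfies $\|I+(I-P')/\gamma\|_\infty\le3$. The last display and (3) therefore imply
$$\big|\rho(P')-\|W(P'-P)\|/\gamma\big|\le C\varepsilon.$$
The row of $We_ie_i^T(P'-P)$ with index $0$ is $\nu_ie_i^T(P'-P)$. By (5), $e_ie_i^T$ is a combination of tame matrices with absolute coefficient sum at most $C\kappa$. By (10), this row has norm at most $C\kappa\|W(P'-P)\|$. Hence
$$\rho(P)\le C\varepsilon,\qquad\mathcal L(P',P)\le C\kappa\gamma\big(\rho(P')+\varepsilon\big)\quad\text{for all }P'\in\mathcal S(\gamma).\tag{13}$$

**Proof of Theorem 1.** Since $\rho(\hat P)\le\rho(P)$, (13) gives $\mathcal L(\hat P,P)\le C\xi^{D+1}\kappa^2\sqrt{\gamma/N}$. Also, the loss between two members of $\mathcal S(\gamma)$ is at most $2\gamma$. The probability and expectation bounds follow from (11).

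Taking $\delta=N^{-2}$, the Borel–Cantelli lemma gives $\mathcal L(\hat P,P)\to0$ almost surely. If $P$ is irreducible, every $\nu_i$ has a positive almost sure limit, so $\hat P\to P$. ∎

**Proof of Proposition 2.** Let $l^*$ satisfy $\gamma\le\gamma_{l^*}<2\gamma$. Assumption 2 holds at every scale $l\le l^*$. Apply (11) at these scales with failure probabilities $\delta/(l+2)^2$, whose sum is less than $\delta$. On the resulting event, (13) gives $P\in\mathcal C_0\cap\dots\cap\mathcal C_{l^*}$, and hence $\check P\in\mathcal C_{l^*}$.

Rescaling the variables in (1) shows that $\kappa(B,\gamma_{l^*})\le2^{(X-1)/2}\kappa(B,\gamma)$. The claim follows from (13) at scale $l^*$ and from $\mathcal L(\check P,P)\le2\gamma_{l^*}$. ∎

## Appendix C. Proof of Theorem 2

Constants in this appendix depend only on $X$, $Y$ and $\beta$. We compare $P_0$ and $P_\theta$ from (2), both with a uniform initial state.

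The chain $P_\theta$ can be generated by *refreshing* with probability $\lambda$ at each step. A refresh moves state $j$ to state $j'$ with probability $(1+\theta\phi_j\phi_{j'})/X$. The refreshes divide the observations into segments $\mathbf y_1,\mathbf y_2,\dots$, whose lengths are independent and geometric with mean $1/\lambda$. Under $P_0$, the segments are independent with a common law $Q$, and the state $\bar x$ of a segment is uniform. Define
$$g(\mathbf y)=\mathbb E_0[\phi_{\bar x}\mid\mathbf y],\qquad\zeta=\int g^2\,dQ\le1.$$

### C.1. A Direction with $\zeta\le C/\kappa^2$

Let $i$ attain the maximum in (1), and write $u_j=u_{ij}$. Put
$$\varrho=\sqrt{\beta/(8Y)},\qquad r=\varrho/(2X),\qquad\mathcal N=\{j:\|u_j\|_\infty\le r\},\qquad s=|\mathcal N|.$$
Let $\kappa'$ be the least $|q|$ among polynomials of degree at most $s-1$ with $q(u_j)=\mathrm I\{j=i\}$ for $j\in\mathcal N$. For each $j\notin\mathcal N$, there is a linear factor that equals $1$ at the origin, vanishes at $u_j$, and has absolute coefficient sum at most $1+1/r$. Hence $\kappa\le(1+1/r)^X\kappa'$. If $\kappa'<2$, any admissible $\phi$ will do, so assume $\kappa'\ge2$.

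Linear programming duality provides a vector $v$ supported on $\mathcal N$ with $v_i=1$ and
$$\Big|\sum_jv_ju_j^\alpha\Big|\le1/\kappa'\qquad\text{for }|\alpha|\le s-1.$$
Subtract $\sum_jv_j$ from $v_i$. Since $u_i=0$, this changes only the moment of order zero, and it leaves $v_i\ge1/2$. Set $\phi=v/\|v\|_\infty$. Then $\mathbb 1^T\phi=0$, and
$$M_d:=\max_{|\alpha|=d}\Big|\sum_j\phi_ju_j^\alpha\Big|\le2/\kappa'\qquad\text{for }d\le s-1.$$

For any choice of coordinates $y(j)$, the polynomial $\prod_{j\in\mathcal N}([u]_{y(j)}-[u_j]_{y(j)})$ vanishes at all the points $u_j$ with $j\in\mathcal N$. Multiplying it by a monomial of degree $d-s$ and expanding gives
$$M_d\le\sum_{k=1}^s\binom skr^kM_{d-k}\qquad\text{for }d\ge s.$$
Since $(1+r/\varrho)^s\le e^{1/2}<2$, induction yields $M_d\le2\varrho^{d-X}/\kappa'$ for all $d$.

Condition on the segment length $T$, and let $Q_j=b_j^{\otimes T}$. Using $\sum_jQ_j\ge Q_i$, $\mathbb 1^Tu_j=0$ and the binomial theorem, we find
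$$\begin{aligned}\mathbb E_0[g^2\mid T]&\le\sum_{\mathbf y}\frac{\big(\sum_j\phi_jQ_j(\mathbf y)\big)^2}{Q_i(\mathbf y)}=\sum_{j,j'}\phi_j\phi_{j'}\Big(1+\gamma\sum_y\frac{[u_j]_y[u_{j'}]_y}{[B]_{iy}}\Big)^T\\&\le\sum_{d=0}^T\binom Td\Big(\frac{\gamma Y}\beta\Big)^dM_d^2\le\frac{4\varrho^{-2X}}{\kappa'^2}\Big(1+\frac\lambda2\Big)^T.\end{aligned}$$
Finally, $\mathbb E(1+\lambda/2)^T=(2+\lambda)/(1+\lambda)\le2$. Thus $\zeta\le C/\kappa^2$.

### C.2. The Divergence Is Quadratic in $\zeta$

Reveal in full the $M$ segments that start by time $N$. They determine $y_1,\dots,y_N$. We have $M\le N$ and $\mathbb EM\le1+N\lambda$, and the event $\{M\ge l\}$ is determined by the first $l-1$ segments.

Let $\mu_0=0$ and $\mu_l=\mathbb E_\theta[\phi_{\bar x_l}\mid\mathbf y_1,\dots,\mathbf y_l]$. Given the earlier segments, $\bar x_l$ has law $(\mathbb 1+\theta\mu_{l-1}\phi)/X$. Hence $\mathbf y_l$ has density $1+\theta\mu_{l-1}g$ with respect to $Q$. With $g_2(\mathbf y)=\mathbb E_0[\phi_{\bar x}^2\mid\mathbf y]\in[0,1]$, Bayes' rule gives
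$$\mu_l=\frac{g(\mathbf y_l)+\theta\mu_{l-1}g_2(\mathbf y_l)}{1+\theta\mu_{l-1}g(\mathbf y_l)}.$$
Since $\theta\le1/4$,
$$\mathbb E_\theta[\mu_l^2\mid\mathbf y_1,\dots,\mathbf y_{l-1}]=\int\frac{(g+\theta\mu_{l-1}g_2)^2}{1+\theta\mu_{l-1}g}\,dQ\le\frac83\zeta+\frac16\mu_{l-1}^2.$$

Multiply by $\mathrm I\{M\ge l\}$, take expectations and sum over $l$. The quantity $\Sigma=\mathbb E_\theta\sum_{l\le M}\mu_l^2$ then satisfies $\Sigma\le\frac83\zeta\,\mathbb EM+\Sigma/6$, so $\Sigma\le4\zeta(1+N\lambda)$.

The conditional $\chi^2$-divergence of segment $l$ from $Q$ is $\theta^2\mu_{l-1}^2\zeta$, and it bounds the conditional Kullback–Leibler divergence. By the chain rule and data processing, the two laws of $y_1,\dots,y_N$ satisfy
$$\mathrm{KL}\le\theta^2\zeta\Sigma\le4\theta^2\zeta^2(1+N\lambda).\tag{14}$$

### C.3. Reduction to Testing

Choose $j$ with $|\phi_j|=1$. The $j$th rows of $P_0$ and $P_\theta$ are at $\ell_1$-distance at least $\lambda\theta/X$.

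*Suppose that $N\gamma\ge400X$.* Take $\theta=\frac14\min\{1,(\zeta\sqrt{N\gamma})^{-1}\}$. By (14), $\mathrm{KL}\le1/8$, so Pinsker's inequality bounds the total variation distance by $1/4$. Under one of the two hypotheses, any given estimator therefore errs in row $j$ by at least $\lambda\theta/(2X)$ with probability at least $3/8$.

Both matrices are symmetric, and their eigenvalues on $\mathbb 1^\perp$ lie in $[0,1-3\lambda/4]$. Summing covariances gives $\operatorname{Var}\nu_j\le8/(3N\lambda X)$, while $\mathbb E\nu_j=1/X$. By Chebyshev's inequality, $\nu_j\ge1/(2X)$ with probability at least $7/8$. By Section C.1, the risk is thus at least
$$\frac14\cdot\frac{\lambda\theta}{4X^2}\ge c\,\gamma\min\Big\{1,\frac{\kappa^2}{\sqrt{N\gamma}}\Big\}=c\,r_N.$$

*Suppose that $N\gamma<400X$.* Take $\theta=1/(15X^2)$. By convexity, each row of $P_\theta$ has divergence at most $\lambda\theta^2$ from the corresponding row of $P_0$. The joint laws $\mathbb P_\theta$ and $\mathbb P_0$ of the states and observations therefore have divergence at most $N\lambda\theta^2$, and total variation distance at most $1/(2X)$. By the triangle inequality, the two risks sum to at least
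$$\frac{\lambda\theta}X\int\nu_j\,d\min(\mathbb P_0,\mathbb P_\theta)\ge\frac{\lambda\theta}X\Big(\frac1X-\frac1{2X}\Big)\ge c\gamma\ge c\,r_N.\qquad∎$$
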